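# Memoryless stochastic extensions of multiple gradient descent: a three-sample threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiobjective stochastic optimization; Multiple gradient descent algorithm; Lower bounds; Pareto stationarity; Relay feedback

## Abstract

The stochastic multiple gradient descent algorithm (*SMGDA*) of Mercier, Poirion and Désidéri has no memory, reduces to the stochastic gradient method when the objectives coincide, and reduces to *MGDA* when there is no noise. Its analysis assumes that the nearest Pareto point dominates the current point for almost every sample. We determine the cost of removing this hypothesis while keeping the three features.

We consider all measurable update rules of at most linear growth that use $b$ independent sample Jacobians per iteration. The problems are convex, with at least two variables and two objectives, bounded sample gradients, and smooth coercive mean objectives. Convergence to the Pareto stationary set on all such problems is impossible for $b\le2$. An explicit rule with $b=3$ achieves it, almost surely and in mean square.

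The $O(1/k)$ mean square bound is lost for every $b$: no convergent rule of this kind attains it uniformly on a simple family of quadratics, whatever the deterministic step sizes. With steps of order $1/k$, the worst-case error is at least of order $1/\log^2k$.

## 1. Introduction

A designer who must balance several criteria under uncertainty can often simulate their gradients but cannot compute their expectations. For exact gradients, the minimum-norm element of their convex hull gives a direction that improves all criteria at once (Fliege & Svaiter, 2000; Désidéri, 2012). Mercier, Poirion and Désidéri (2018) computed this vector from a single sample and inserted it in the iteration of Robbins and Monro (1951). They proved mean square convergence, an $O(1/k)$ bound and almost sure convergence (their Theorems 3, 4 and 5). All three results use their hypothesis H5, by which the Pareto point nearest to $x$ improves on $x$, with a quadratic margin, for almost every sample.

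Without H5 the algorithm can fail. Liu and Vicente (2021) showed that its direction is biased, and Zhou et al. (2022) gave a convex counterexample for it and for several related methods. The known repairs use growing batches (Liu & Vicente, 2021; Chen, 2026), or auxiliary weights or gradient estimates updated from one step to the next (Zhou et al., 2022; Fernando et al., 2023; Chen, Fernando, Ying, & Chen, 2023; Xiao, Ban, & Ji, 2023). The counterexamples concern particular formulas. They leave open whether some other formula, applied to a fixed number of fresh samples, could extend both parent methods and converge without H5.

We settle this question for measurable rules of at most linear growth, with at least two variables and two objectives, on the smooth convex problems defined in Section 2. Both convergence theorems can be recovered with three samples per iteration, and neither with two. The uniform $O(1/k)$ bound cannot be recovered by a convergent rule with any fixed number of samples.

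The lower bounds rest on a factorization theorem: the mean direction of a convergent rule is a matrix applied to the gradient of one fixed weighted sum of the objectives. If the weights could vary, a suitable convex problem would turn them into a relay and make the iterates oscillate forever.

Section 2 defines the problems and the rules. Section 3 proves the factorization, the two-sample obstruction, the convergence of the three-sample algorithm and the bound on the speed. Section 4 examines two natural two-sample rules on explicit examples.

## 2. *MGDA* and its stochastic extensions

### 2.1. Multiobjective problem statement

Fix $n\ge2$ and $m\ge2$. We minimize over $\mathbb R^n$ the functions
$$F_j(x)=\mathbb E[f_j(x,W)],\qquad j=1,\dots,m.$$
A problem is *admissible* if it satisfies the following hypotheses.

- **A1** Each $f_j(\cdot,w)$ is convex and differentiable, and each $f_j(x,W)$ is integrable.
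- **A2** There is $M$ such that $|\nabla f_j(x,w)|\le M$ for all $j,x,w$.
- **A3** Each $F_j$ is coercive and has a Lipschitz gradient.

These imply hypotheses H1–H4 of Mercier et al. (2018). As in their H6, a *$\sigma$-sequence* is a positive sequence with $\sum\epsilon_k=\infty$ and $\sum\epsilon_k^2<\infty$.

Let $\Delta$ be the unit simplex of $\mathbb R^m$. For $J\in\mathbb R^{n\times m}$, let $\|J\|$ be the largest Euclidean norm of a column, and let $\xi(J)$ be the minimum-norm element of $\{J\alpha:\alpha\in\Delta\}$. Then
$$\langle J\alpha,\xi(J)\rangle\ge|\xi(J)|^2\quad(\alpha\in\Delta),\qquad \big||\xi(J)|-|\xi(J')|\big|\le\|J-J'\|.\tag{1}$$
We call $J$ *stationary* if $\xi(J)=0$. The stationary matrices form a closed set that is invariant under scaling. We write $[g]$ for the matrix whose $m$ columns all equal $g$. It is stationary only if $g=0$.

Let $J(x,w)$ have columns $\nabla f_j(x,w)$, and let $\mathcal S$ be the set of points at which $\mathbb E[J(x,W)]$ is stationary. This set contains the Pareto set, and equals it when the $F_j$ are strictly convex.

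### 2.2. Rules with $b$ samples

**Definition 1.** A *$b$-sample rule* is a Borel map $\Phi:(\mathbb R^{n\times m})^b\to\mathbb R^n$ such that, for some $C\ge1$,
$$|\Phi(J_1,\dots,J_b)|\le C\big(1+\max_i\|J_i\|\big).\tag{2}$$
With independent copies $W_{k,i}$ of $W$, it generates the iterates
$$X_k=X_{k-1}-\epsilon_k\,\Phi\big(J(X_{k-1},W_{k,1}),\dots,J(X_{k-1},W_{k,b})\big).\tag{3}$$

A *law* will always mean a finitely supported probability measure $\mu$ on $\mathbb R^{n\times m}$. Its mean is $\bar J(\mu)$, and the mean direction of the rule is
$$V(\mu)=\int\Phi\,d\mu^{\otimes b}.$$

**Definition 2.** A rule is an *extension* if it has both of the following properties.

- **E1** (stochastic gradient method) If $\mu$ is supported on matrices $[g]$ and has mean $[\bar g]$, then $V(\mu)=\bar g$.
- **E2** (*MGDA*) $\Phi(J,\dots,J)=\xi(J)$ for every $J$.

*SMGDA* is the only extension with $b=1$. Its mini-batch version $\xi(\frac1b\sum_iJ_i)$ is an extension. So is the double sampling rule $J_2\,\alpha(J_1)$, where $\alpha(J)\in\Delta$ is a measurable choice of weights with $J\alpha(J)=\xi(J)$. A general extension need not be continuous, and its value need not lie in the span of the sampled gradients.

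**Definition 3.** A rule is *convergent* if there is a $\sigma$-sequence for which $\operatorname{dist}(X_k,\mathcal S)\to0$ in probability, for every admissible problem and every initial point.

This is weaker than either almost sure or mean square convergence. The counterexamples in Sections 3.1 and 3.3 have finitely many scenarios, each with convex $C^\infty$ objectives. They depend on the rule and on the step sequence.

## 3. The number of samples of a convergent extension

### 3.1. Probabilistic prerequisites

In this subsection $\Phi$ is a convergent $b$-sample rule satisfying E1.

**Lemma 1.** *If $V(\mu)=0$, then $\bar J(\mu)$ is stationary.*

*Proof.* Suppose it is not. Let $W$ have law $\mu$ and columns $W_j$, and put
$$f_j(x,W)=\langle W_j,x\rangle+\psi(|x|).$$
Here $\psi$ is smooth and convex, vanishes on $[0,R+1]$, and is eventually affine with slope larger than $\max\|W\|$. This problem is admissible, and it has no stationary point in the ball of radius $R+1$.

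Start at $0$. Until they leave this ball, the iterates equal the martingale $-\sum_{i\le k}\epsilon_i\Phi(W_{i,1},\dots,W_{i,b})$, which is bounded in $L^2$ independently of $R$. For large $R$, Doob's inequality keeps it in the ball of radius $R$ forever with probability at least $1/2$. This contradicts convergence. □

We next measure how the rule responds to one rare, very large sample. Such samples are a familiar test for nonlinear gradient methods (Reddi, Kale, & Kumar, 2018). Limits as $R\to\infty$ are taken along a fixed free ultrafilter on the integers, so that every bounded sequence has one. Define
$$T_\mu(K)=\lim_R\frac1R\sum_{i=1}^b\mathbb E\,\Phi(J_1,\dots,J_{i-1},RK,J_{i+1},\dots,J_b),$$
where the $J_l$ are independent with law $\mu$.

By (2), $T_\mu(K)$ is the integral against $\mu^{\otimes(b-1)}$ of a function that does not depend on $\mu$ and is bounded by $bC\|K\|$. Along a segment of laws, $V$ is therefore a polynomial of degree at most $b$, and $T_\mu(K)$ is a polynomial of degree at most $b-1$. This observation goes back to Halmos (1946). Moreover, with $C_1=2b^2C$,
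$$|T_{(1-p)\mu+p\nu}(K)-T_\mu(K)|\le C_1p\,\|K\|\tag{4}$$
for every law $\nu$, however large its atoms are.

Given matrices $K_1,\dots,K_q$ and $\tau\in\mathbb R_+^q$, put, for large $R$,
$$\mu_R(\tau)=\Big(1-\frac1R\sum_i\tau_i\Big)\mu+\frac1R\sum_i\tau_i\,\delta_{RK_i}.$$
Batches containing two or more of the added atoms have probability $O(R^{-2})$ and output $O(R)$. Hence, uniformly for bounded $\tau$,
$$\bar J(\mu_R(\tau))\to\bar J(\mu)+\sum_i\tau_iK_i,\qquad V(\mu_R(\tau))\to V(\mu)+\sum_i\tau_iT_\mu(K_i).\tag{5}$$
In particular, E1 gives $T_{\delta_0}([g])=g$.

Let $\mathcal K_t$ be the set of laws $(1-t)\delta_0+t\nu$, with $\nu$ arbitrary, and let $t_0=1/(2C_1)$. By (4),
$$|T_\mu([g])-g|\le C_1t\,|g|\qquad(\mu\in\mathcal K_t).\tag{6}$$

**Lemma 2.** *For every $\mu\in\mathcal K_{t_0}$ there are a unique invertible matrix $B(\mu)$ and a unique $\lambda(\mu)\in\Delta$ such that*
$$T_\mu(K)=B(\mu)K\lambda(\mu)\quad\text{for all }K.$$
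*Moreover $V(\mu)=T_\mu(\bar J(\mu))$.*

*Proof.* We drop $\mu$ from the notation. Let $\mathcal C$ be the cone of finite nonnegative combinations of the pairs $(K,T(K))$. By (6), $\langle T([g]),g\rangle>0$ for $g\ne0$. The vectors $T([g])$ thus lie in no closed half-space through the origin, so they positively span $\mathbb R^n$.

*Step 1. If $(K,-V)\in\mathcal C$, then $\bar J+K$ is stationary.* Write $(K,-V)=\sum_i\tau_i(K_i,T(K_i))$. After adding terms with zero coefficients, the $T(K_i)$ positively span $\mathbb R^n$. They then satisfy a linear relation with strictly positive coefficients. We may add an arbitrarily small multiple of this relation to $\tau$. Since the stationary matrices form a closed set, it suffices to treat the case where all $\tau_i>0$.

Suppose that $T(K_1),\dots,T(K_n)$ is a basis. On a small closed ball about $0$ in $\mathbb R^n$, the continuous maps $v\mapsto V(\mu_R(\tau+(v,0)))$ converge uniformly to the invertible linear map $v\mapsto\sum_{i\le n}v_iT(K_i)$. By Brouwer's theorem they have a zero in that ball for arbitrarily large $R$. The corresponding means are stationary by Lemma 1. Let $R\to\infty$, and then shrink the ball.

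*Step 2. If $(N,0)\in\mathcal C$, then $N$ is stationary.* By positive spanning there is a pair $(K,-V)\in\mathcal C$. Step 1 shows that $\bar J+K+sN$ is stationary for all $s>0$. Divide by $s$ and let $s\to\infty$.

*Step 3. $T([g])=Bg$ for an invertible matrix $B$.* Let $\mathcal C_1$ be the subcone generated by the pairs $([g],T([g]))$. For each $y$ it contains pairs $([g],y)$ and $([g'],-y)$. Step 2 gives $g+g'=0$, so $y$ determines $g$. The map $y\mapsto g$ is additive and positively homogeneous, hence linear, and it is onto. Let $B$ be its inverse.

*Step 4. The weights.* We use a separation argument of the kind behind Harsanyi's (1955) aggregation theorem. Put $N(K)=K-[B^{-1}T(K)]$. By Step 3, $(N(K),0)\in\mathcal C$. All nonnegative combinations of the matrices $N(K)$ are therefore stationary.

Fix $y\ne0$. The convex cone generated by the vectors $N(K)^ty$ misses the open positive orthant and the open negative orthant of $\mathbb R^m$. Hence there are $\lambda,\lambda'\in\Delta$ with
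$$y^tN(K)\lambda\le0\le y^tN(K)\lambda'\quad\text{for all }K.$$
Subtracting gives $y^tK(\lambda'-\lambda)\ge0$ for all $K$, so $\lambda=\lambda'$. Call this vector $\lambda_y$. We have obtained
$$y^tB^{-1}T(K)=y^tK\lambda_y\quad\text{for all }K.$$
The left side is additive in $y$, so
$$(y+y')\lambda_{y+y'}^t=y\lambda_y^t+y'\lambda_{y'}^t$$
for linearly independent $y,y'$. This forces $\lambda_y=\lambda_{y'}$. Letting $y$ run through a basis gives $T(K)=BK\lambda$. Uniqueness is clear.

*Step 5.* The matrix $K=[\bar J\lambda-B^{-1}V]-\bar J$ satisfies $T(K)=-V$. By Step 1, $[\bar J\lambda-B^{-1}V]$ is stationary. Thus $V=B\bar J\lambda$. □

**Lemma 3.** *For every law $\mu$, the map $T_\mu$ is linear and $V(\mu)=T_\mu(\bar J(\mu))$.*

*Proof.* Put $\mu_t=(1-t)\delta_0+t\mu$. The identities expressing the linearity of $T_{\mu_t}$ are polynomial in $t$, and so is the identity $V(\mu_t)=t\,T_{\mu_t}(\bar J(\mu))$. They hold on $[0,t_0]$, hence at $t=1$. □

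### 3.2. A relay system

To show that $\lambda(\mu)$ cannot depend on $\mu$, we need an oscillation that survives perturbation. We use a symmetric relay cycle and study it through its return map, as in Åström (1995). In $\mathbb R^n$ put
$$H=\operatorname{diag}(1,2,3,\dots,3),\qquad c=(1,\dots,1)^t,$$
$$\ell(z)=9z_1-5z_2,\qquad z^\star=-\big(\tfrac13,\tfrac35,\tfrac79,\dots,\tfrac79\big)^t.$$
When $n=2$, only the first two entries are present.

For $0\le\delta\le1$, a *$\delta$-solution* is a locally Lipschitz curve that satisfies, almost everywhere and for some measurable $u$,
$$|\dot z+H(z-uc)|\le\delta,\qquad|u|\le2,\qquad u=-\operatorname{sign}\ell(z)\ \text{ whenever }|\ell(z)|>\delta.\tag{7}$$
Examining each coordinate shows that a $\delta$-solution cannot leave the cube $[-3,3]^n$.

**Lemma 4.** *There are $\delta,\rho\in(0,1]$ such that every $\delta$-solution on $[0,\infty)$ starting at $z^\star$ is at distance at least $\rho$ from the line $\mathbb Rc$ on a set of times of positive lower density.*

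*Proof.* Let $\Sigma=\{\ell=0\}$. Start at $z\in\Sigma$ near $z^\star$ and follow the exact flow with $u=1$. With $q=e^{-t}$, its coordinates are $1-(1-z_i)q^{H_{ii}}$, and along it
$$\ell=(1-q)\big(4-(5-9z_1)q\big).$$
It therefore stays in $\{\ell<0\}$ until it returns to $\Sigma$ at $q=4/(5-9z_1)$. Write the return point as $-\mathcal R(z)$, so that
$$\mathcal R(z)_i=(1-z_i)\Big(\frac4{5-9z_1}\Big)^{H_{ii}}-1.$$
At $z^\star$ the return time is $\log2$, and $\mathcal R(z^\star)=z^\star$. In the coordinates $(z_1,z_3,\dots,z_n)$ on $\Sigma$, the derivative of $\mathcal R$ at $z^\star$ is triangular with diagonal $(\frac14,-\frac18,\dots,-\frac18)$. Thus $z^\star$ has arbitrarily small compact neighbourhoods $U$ in $\Sigma$ with $\mathcal R(U)\subset\operatorname{int}U$.

Along any $0$-solution,
$$\frac d{dt}\ell(z)=-9z_1+10z_2-u.$$
For $|u|\le2$, this is at most $-1$ at $z^\star$ and at least $1$ at $-z^\star$. Choose $U$ so small that these signs persist near $U$ and $-U$, that all return times lie in $(\frac12,1)$, and that $U$ misses $\mathbb Rc$.

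We claim that, for small $\delta$, every $\delta$-solution starting in $U$ meets $-U$ at a time in $[\frac12,1]$. Otherwise take counterexamples with $\delta\to0$. Along a subsequence the curves converge uniformly on $[0,1]$ and the controls converge weak-\*. The limit is a $0$-solution $z$ starting in $U$. It enters $\{\ell<0\}$ at once, follows the flow with $u=1$, and crosses $\Sigma$ transversally at $-\mathcal R(z(0))$, an interior point of $-U$. The approximating curves must then cross $\Sigma$ in $-U$ at nearby times, a contradiction.

System (7) is invariant under $(z,u)\mapsto(-z,-u)$. A $\delta$-solution from $z^\star$ therefore visits $U$ and $-U$ alternately, at intervals between $\frac12$ and $1$. Its speed is bounded, so it stays away from $\mathbb Rc$ for a fixed time after each visit. □

### 3.3. Factorization and the two-sample obstruction

**Theorem 1.** *Let $n,m\ge2$, and let $\Phi$ be a convergent $b$-sample rule satisfying E1. There is $\lambda\in\Delta$, depending only on $\Phi$, such that for every law $\mu$*
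$$V(\mu)=B(\mu)\,\bar J(\mu)\,\lambda.\tag{8}$$
*The $n\times n$ matrix $B(\mu)$ is a polynomial of degree at most $b-1$ along every segment of laws, and*
$$\|B((1-p)\mu+p\nu)-B(\mu)\|_{\rm op}\le C_1p.\tag{9}$$

*Proof.* Take $\delta,\rho$ from Lemma 4 and put $\Omega=[-4,4]^n$. By (6), we can fix $t\in(0,t_0]$ such that
$$|(B(\mu)-I)H(z-uc)|\le\delta/4\qquad(\mu\in\mathcal K_t,\ z\in\Omega,\ |u|\le2),\tag{10}$$
and such that this remains true after any rotation of the relay system.

It suffices to prove that $\lambda(\mu)$ equals a constant $\lambda$ on $\mathcal K_t$. The identity $T_\mu(K)=T_\mu([K\lambda])$ then extends to all laws as in Lemma 3. Defining $B(\mu)g=T_\mu([g])$, we obtain (8) from Lemma 3 and (9) from (4). Suppose, then, that $\lambda(\cdot)$ is not constant on $\mathcal K_t$.

*Step 1. One matrix entry switches the weights.* Consider the families
$$\mu^\sigma=(1-t)\delta_0+t\,\mathrm{law}(Z+\sigma\mathbf 1_AE_{ij}),\qquad\sigma\in\mathbb R,$$
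where $Z$ is a random matrix on a finite probability space, $A$ is an event, and $E_{ij}$ is a matrix unit. Any two laws in $\mathcal K_t$ are joined by finitely many moves within such families: realize the two laws $\nu$ on one finite space and change the entries one at a time.

Let $D$ be the supremum of $|\lambda(\mu^\sigma)-\lambda(\mu^{\sigma'})|$ over all families and all $\sigma,\sigma'$. Then $0<D<\infty$. Choose a family and $\sigma_0<\sigma_1$ whose weights $\lambda^0,\lambda^1$ are more than $2D/3$ apart. Choose $a\in\mathbb R^m$ such that
$$\langle a,\alpha\rangle=1-2\frac{\langle\alpha-\lambda^0,\lambda^1-\lambda^0\rangle}{|\lambda^1-\lambda^0|^2}\qquad(\alpha\in\Delta),$$
and put $u(\sigma)=\langle a,\lambda(\mu^\sigma)\rangle$. Every $\lambda(\mu^\sigma)$ is within $D$ of both $\lambda^0$ and $\lambda^1$, so $|u(\sigma)-1|\le3$ and $|u(\sigma)+1|\le3$. Hence
$$u(\sigma_0)=1,\qquad u(\sigma_1)=-1,\qquad|u(\sigma)|\le2\ \text{ for all }\sigma.$$
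No continuity in $\sigma$ is needed.

*Step 2. A convex problem.* Rotate $H,c,\ell,z^\star$ and the cubes together so that $\ell(x)$ is a positive multiple of the coordinate $x_i$. Let $\varphi$ be a smooth convex function such that $\sigma(x)=\varphi'(x_i)$ equals $\sigma_0$ where $\ell(x)\le-\delta/2$ and $\sigma_1$ where $\ell(x)\ge\delta/2$. For $l=1,\dots,m$ put
$$Q_l(x)=\chi\big(|H^{1/2}(x-a_lc)|\big).$$
Here $\chi$ is smooth, convex and eventually affine, and $\chi(r)=r^2/2$ on an interval $[0,r_0]$ so long that every $Q_l$ is quadratic near $\Omega$. The matrix $\nabla Q$ of their gradients satisfies
$$\nabla Q(x)\alpha=H(x-\langle a,\alpha\rangle c)\qquad(x\in\Omega,\ \alpha\in\Delta).\tag{11}$$

Draw the $m$ random objectives together as follows:
$$f_l(x)=\begin{cases}Q_l(x)/p^2&\text{with probability }p,\\ \langle Z_l,x\rangle+\mathbf 1_A\mathbf 1_{l=j}\,\varphi(x_i)&\text{with probability }(1-p)t,\\ 0&\text{otherwise.}\end{cases}$$
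For small $p$ this problem is admissible, since the linear growth of $Q_l/p$ dominates the other terms of $F_l$. Its sample Jacobian at $x$ has law
$$\mu_x=(1-p)\mu^{\sigma(x)}+p\,\delta_{\nabla Q(x)/p^2},\qquad\text{with}\quad p\bar J(\mu_x)=\nabla Q(x)+O(p).$$
Lemma 3, (4), Lemma 2 and (11) give, uniformly on $\Omega$,
$$pV(\mu_x)=T_{\mu^{\sigma(x)}}(\nabla Q(x))+O(p)=B(\mu^{\sigma(x)})H\big(x-u(\sigma(x))c\big)+O(p).$$
By (10), we can fix $p$ so small that
$$\big|pV(\mu_x)-H\big(x-u(\sigma(x))c\big)\big|\le\delta/2\qquad(x\in\Omega).\tag{12}$$
The vectors (11) have norm at least $\operatorname{dist}(x,\mathbb Rc)$. We may therefore also require that every stationary point in $\Omega$ lie within $\rho/4$ of $\mathbb Rc$.

*Step 3. The iterates follow the relay.* This is the interpolation argument of stochastic approximation (Benaïm, Hofbauer, & Sorin, 2005). Replace each $f_l(x)$ by $\Lambda f_l(x/\Lambda)$ and start at $X_0=\Lambda z^\star$. With $Y_k=X_k/\Lambda$ and $\gamma_k=\epsilon_k/(p\Lambda)$,
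$$Y_k=Y_{k-1}-\gamma_k\,pV(\mu_{Y_{k-1}})+\Gamma_k-\Gamma_{k-1},$$
where $\Gamma$ is a martingale with $\Gamma_0=0$. The sample gradients are bounded independently of $\Lambda$, so $\mathbb E\sup_k|\Gamma_k|^2=O(\Lambda^{-2})$.

Fix a small $\eta>0$. For large $\Lambda$, every drift increment has norm at most $\eta$, and the event $\{\sup_k|\Gamma_k|\le\eta\}$ has probability at least $1/2$. On this event, let $z$ be the piecewise linear curve that equals $Y_k-\Gamma_k$ at time $\gamma_1+\dots+\gamma_k$. On its $k$th piece,
$$\dot z=-pV(\mu_{Y_{k-1}}),\qquad|z-Y_{k-1}|\le2\eta.$$
If that piece starts in the cube of half-side $3$, then $Y_{k-1}\in\Omega$. For small enough $\eta$, (12) then shows that the piece satisfies (7) with $u=u(\sigma(Y_{k-1}))$, and so it ends in the same cube. By induction, $z$ is a $\delta$-solution on $[0,\infty)$.

Take $\eta\le\rho/4$. Whenever $z$ is at distance at least $\rho$ from $\mathbb Rc$, the corresponding $X_{k-1}$ is at distance at least $\Lambda\rho/4$ from $\mathcal S$. By Lemma 4, with probability at least $1/2$,
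$$\liminf_{N\to\infty}\frac{\sum_{k\le N}\epsilon_k\mathbf 1\{\operatorname{dist}(X_{k-1},\mathcal S)\ge\Lambda\rho/4\}}{\sum_{k\le N}\epsilon_k}>0.$$
Convergence in probability would make the expectation of this ratio tend to zero. This contradicts Fatou's lemma. □

**Theorem 2.** *For $n,m\ge2$, there is no convergent extension with $b\le2$.*

*Proof.* Suppose there is one, and take $\lambda$ and $B$ from Theorem 1. Choose $v,v'\in\mathbb R^m$ close to $(3,-1,1,\dots,1)$ and $(-1,3,1,\dots,1)$, neither of them orthogonal to $\lambda$. For a unit vector $e$, the matrices $J=ev^t$ and $J'=ev'^t$ are stationary. By E2 and (8),
$$0=V(\delta_J)=\langle v,\lambda\rangle B(\delta_J)e.$$
Thus $B(\delta_J)e=0$, and likewise $B(\delta_{J'})e=0$.

Since $b\le2$, the matrix $B$ is affine along segments. For $\mu=\frac12(\delta_J+\delta_{J'})$ we get $B(\mu)e=0$, and hence $V(\mu)=0$. But every column of $\bar J(\mu)$ is a positive multiple of $e$. This contradicts Lemma 1. □

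**Remark 1.** When $n\ge3$, selecting the best iterate does not help. The periodic orbit of Lemma 4 misses $\mathbb Rc$, because its first two coordinates agree only at $q=5/6$, while its second and third agree only at $q=9/10$. After shrinking $U$ and $\delta$, the same compactness argument keeps the $\delta$-solutions near this orbit. With probability at least $1/2$, the iterates in both counterexamples then stay a fixed distance from $\mathcal S$ at all times.

### 3.4. A convergent algorithm with three samples

Formula (8) suggests using one sample to estimate $\bar J\lambda$ and the others to build the matrix. The use of independent samples for the two factors is inspired by the double sampling of Chen et al. (2023) and Xiao et al. (2023).

Fix any $\lambda\in\Delta$ and put
$$r(J)=J\lambda-\xi(J),\qquad P(J)=\frac{r(J)r(J)^t}{\langle r(J),J\lambda\rangle},$$
with $P(J)=0$ when $r(J)=0$. By (1), $\langle r,J\lambda\rangle=|r|^2+\langle r,\xi\rangle\ge|r|^2$. Therefore
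$$0\preceq P(J)\preceq I,\qquad(I-P(J))J\lambda=\xi(J).\tag{13}$$
The matrix $I-P(J)$ is the symmetric rank-one update of the identity known from quasi-Newton methods (Nocedal & Wright, 2006). It can be singular, and a further sample is used to correct this. With the convention $0/0=0$, define
$$\theta=\frac{\|J_1-J_2\|}{\|J_1\|+\|J_2\|}\in[0,1],\qquad\Phi_3(J_1,J_2,J_3)=\big(I-(1-\theta)P(J_1)\big)J_3\lambda.\tag{14}$$

> **Algorithm 1: three-sample SMGDA.**
>
> **Input:** a point $X_0$, weights $\lambda\in\Delta$, a $\sigma$-sequence $(\epsilon_k)$.
>
> For $k=1,2,\dots$:
> 1. Evaluate three independent sample Jacobians $J_1,J_2,J_3$ at $X_{k-1}$.
> 2. Compute $\xi(J_1)$, $r(J_1)$ and $\theta$.
> 3. Set $X_k=X_{k-1}-\epsilon_k\Phi_3(J_1,J_2,J_3)$.

We have $|\Phi_3|\le\|J_3\|$. Property E1 holds because $P([g])=0$, and E2 follows from (13). So $\Phi_3$ is an extension. It also stays close to the *SMGDA* direction when the noise is small. Indeed,
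$$\Phi_3-\xi(J_1)=\theta r(J_1)+\big(I-(1-\theta)P(J_1)\big)(J_3-J_1)\lambda$$
has norm at most $\|J_2-J_1\|+\|J_3-J_1\|$.

**Lemma 5.** *Let $J_1,J_2,J_3$ be independent and identically distributed, with mean $\bar J$ and $\|J_i\|\le M$. Then*
$$\langle\bar J\lambda,\mathbb E\Phi_3\rangle\ge\frac{|\xi(\bar J)|^3}{8M}.$$

*Proof.* Put $g=\bar J\lambda$, $s=|\xi(\bar J)|\le|g|\le M$ and $A=I-P(J_1)$. By independence and (13),
$$\langle g,\mathbb E\Phi_3\rangle=\mathbb E\big[(1-\theta)g^tAg+\theta|g|^2\big]\ge\max\big\{\mathbb E[g^tAg],\ s^2\,\mathbb E\theta\big\}.$$
Let $\beta=\mathbb E\|J_1-\bar J\|$. Jensen's inequality gives $\beta\le\mathbb E\|J_1-J_2\|\le2M\,\mathbb E\theta$. If $\beta\ge s/4$, the second term of the maximum proves the claim.

Suppose $\beta<s/4$. By (13) and (1), $|A^{1/2}J_1\lambda|^2=\langle J_1\lambda,\xi(J_1)\rangle\ge|\xi(J_1)|^2$. Hence
$$|A^{1/2}g|\ge|\xi(J_1)|-\|J_1-\bar J\|\ge s-2\|J_1-\bar J\|.$$
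It follows that $\mathbb E[g^tAg]\ge(s-2\beta)^2\ge s^2/4\ge s^3/(8M)$. □

**Theorem 3.** *For every admissible problem, initial point and $\sigma$-sequence, Algorithm 1 satisfies $\operatorname{dist}(X_k,\mathcal S)\to0$ almost surely and in mean square. Consequently, for $n,m\ge2$, a convergent $b$-sample extension exists if and only if $b\ge3$.*

*Proof.* Let $L$ be a Lipschitz constant for all the $\nabla F_j$. Put $F=\sum_j\lambda_jF_j$, and let $s_k$ be the norm of the minimum-norm convex combination of the $\nabla F_j(X_k)$. Smoothness and Lemma 5 give
$$F(X_N)+\frac1{8M}\sum_{k\le N}\epsilon_ks_{k-1}^3\le F(X_0)+\Gamma_N+\frac{LM^2}2\sum_{k\le N}\epsilon_k^2,\tag{15}$$
where $\Gamma$ is a centred martingale with increments bounded by $2M^2\epsilon_k$. By Doob's inequality, $\sup_k|\Gamma_k|$ is square integrable. A convex coercive function grows at least linearly, so (15) shows that $\sup_k|X_k|$ is square integrable. It also shows that $\sum\epsilon_ks_{k-1}^3<\infty$ almost surely.

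By (1), $|s_k-s_{k-1}|\le LM\epsilon_k$. Therefore
$$|s_k^4-s_{k-1}^4|\le4LM\epsilon_k\,(s_{k-1}+LM\epsilon_k)^3,$$
and the right side is almost surely summable. So $s_k$ converges, and its limit is $0$ because $\sum\epsilon_k=\infty$. Every cluster point of the bounded sequence $(X_k)$ thus lies in $\mathcal S$, which proves almost sure convergence. Mean square convergence follows by dominated convergence.

For $b>3$, ignore the extra samples. For $b\le2$, apply Theorem 2. □

### 3.5. Convergence speed

The $O(1/k)$ bound of Mercier et al. (2018) depends on the problem only through its curvature, gradient and initial distance constants. We test for such a uniform bound on the family
$$f_j(x,W)=\tfrac12|x-W_j|^2,\qquad|W_j|\le1,\qquad\mathbb EW_j=0,\qquad|X_0|\le1,\tag{16}$$
where $W$ takes finitely many values. The Pareto set is $\{0\}$. For a given rule and step sequence, let $\mathcal E_k$ be the supremum of $\mathbb E|X_k|^2$ over this family. The stochastic gradient method on any fixed weighted sum, with $\epsilon_k=1/k$, has $\mathcal E_k\le1/k$.

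**Theorem 4.** *Let $n,m\ge2$, let $\Phi$ be a convergent extension with any number $b$ of samples, and run it with any deterministic positive steps $(\epsilon_k)$.*

1. *If $\sum_{i>k}\epsilon_i^2=O(1/k)$, in particular if $\epsilon_k=O(1/k)$, there is $\kappa>0$ such that $\mathcal E_k\ge\kappa/\log^2k$ for all large $k$.*
2. *In all cases, $\sup_kk\,\mathcal E_k=\infty$.*

*Proof.* (1) Let $\sum_{i>k}\epsilon_i^2\le a/k$ for $k\ge1$. The Cauchy–Schwarz inequality on dyadic blocks gives $\sum_{k\le N}\epsilon_k\le a'\log N$ for some $a'$ and all $N\ge2$.

Take $\lambda$ from Theorem 1, a unit vector $e$, and $v\in\mathbb R^m$ with $\langle v,\lambda\rangle=0$ and $\max_jv_j=\max_j|v_j|=1$. For $p\le1/2$, let the matrix with columns $W_j$ be
$$W=p\,ev^t\ \text{ with probability }1-p,\qquad W=-(1-p)\,ev^t\ \text{ with probability }p.$$
Start at $X_0=pe$. This problem belongs to (16).

Let $\mu_x$ be the law of the sample Jacobian at $x$, and let $J^0=[x]-p\,ev^t$ be its frequent value. Then $\xi(J^0)=x-\Pi x$, where $\Pi$ is the projection on the convex hull of the points $pv_je$. This segment contains $X_0$. Writing $y=x-X_0$, we obtain
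$$\langle\xi(J^0),y\rangle\ge0,\qquad|\xi(J^0)|\le|y|.$$
Since $J^0\lambda=\bar J(\mu_x)\lambda=x$, formulas (8) and (9), together with E2, give
$$|V(\mu_x)-\xi(J^0)|=\big|(B(\mu_x)-B(\delta_{J^0}))x\big|\le C_1p\,(|y|+p).$$
Outside an event of probability at most $bp$, the output of the rule is $\xi(J^0)$. By (2), it follows that $\mathbb E|\Phi|^2\le C_2(|y|^2+p)$, where $C_2$ depends only on $b$ and $C$.

Put $G_k=|X_k-X_0|^2+p^2$. Expanding the square in (3) and using these estimates gives
$$\mathbb E[G_k\mid\text{past}]\le G_{k-1}\big(1+3C_1p\,\epsilon_k+C_2\epsilon_k^2/p\big).\tag{17}$$

For large $N$, choose
$$p=\frac1{60C_1a'\log N},\qquad A=20aC_2,\qquad k_0=\lceil A/p\rceil\le N.$$
Condition on the event that the first $k_0$ iterations draw only frequent samples. Its probability is $(1-p)^{bk_0}\ge4^{-b(A+1)}$, and on it $X_{k_0}=X_0$. By (17), the conditional expectation of $G_N$ is at most $p^2\exp(1/10)\le\frac54p^2$. The conditional $L^2$ norm of $X_N-X_0$ is therefore at most $p/2$, and that of $X_N$ is at least $p/2$. Hence
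$$\mathcal E_N\ge4^{-b(A+1)}p^2/4.$$

(2) Suppose $\mathcal E_k\le a/k$ for all $k\ge1$. Take $W_1=\dots=W_m=\pm e$ with equal probabilities. By E1, the output is an unbiased estimator of the mean gradient whatever the probabilities of the two signs are. The Cramér–Rao inequality shows that its variance is at least $1/b$. Thus $w_k=\mathbb E|X_k|^2$ satisfies
$$w_k\ge(1-2\epsilon_k)w_{k-1}+\epsilon_k^2/b.$$
Sum over $N<k\le2N$ and put $h_N^2=N\sum_{N<k\le2N}\epsilon_k^2$. The bound $w_k\le a/k$ and the Cauchy–Schwarz inequality give $h_N^2\le ab(1+2h_N)$. So $h_N$ is bounded, and summing over dyadic blocks yields $\sum_{i>k}\epsilon_i^2=O(1/k)$. Part (1) now contradicts $\mathcal E_k\le a/k$. □

**Remark 2.** The problem used in part (1) depends on the iteration number $N$. Theorem 4 concerns bounds that are uniform over the family (16).

## 4. Illustrations

The two natural two-sample extensions display the two kinds of failure behind Theorem 2. We take $m=2$.

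### 4.1. Double sampling oscillates

The rule $J_2\,\alpha(J_1)$ has mean direction $\bar J\,\mathbb E[\alpha(J_1)]$. This is a convex combination of the true gradients, so it never vanishes outside $\mathcal S$.

With probability $1-p$, take $f_1=2\ell(x)$ and $f_2=\varphi(\ell(x))$, where $\varphi'$ rises smoothly from $1$ to $3$ across $[-\delta/2,\delta/2]$ and is constant on either side. With probability $p$, take $f_j=Q_j/p^2$ with $a=(-1,1)$. The frequent sample puts all the weight on the second objective where $\ell\le-\delta/2$, and on the first where $\ell\ge\delta/2$. On $\Omega$ we therefore have $pV=H(x-uc)+O(p)$, with $u=\pm1$ in these two regions and $|u|\le1$ between them.

Step 3 in the proof of Theorem 1 applies. After rescaling, the iterates oscillate forever with probability at least $1/2$, although every sampled objective is convex.

### 4.2. Fixed weights with a sampled matrix stall

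The rule $(I-P(J_1))J_2\lambda$ has the form (8), and its mean direction has nonnegative inner product with the gradient of the weighted sum. Take $\lambda=(\frac12,\frac12)$ and a unit vector $e$. On a large ball, let the sample Jacobian be $(3e,-e)$ or $(-e,3e)$ with equal probabilities, as in Lemma 1.

Both true gradients equal $e$, so no point of the ball is stationary. Yet both samples have $J\lambda=e$ and $P(J)=ee^t$. The rule never moves, and neither does *SMGDA*.

Algorithm 1 returns $\theta e$ on this ball. Here $\theta=2/3$ when the first two samples differ and $\theta=0$ otherwise. Its mean direction is $e/3$, so it decreases both objectives.

## 5. Conclusions

With at least two variables and two objectives, and among rules of at most linear growth, three samples per iteration are exactly what a memoryless extension of *MGDA* and of the stochastic gradient method needs in order to converge on all admissible convex problems. Hypothesis H5 can then be dropped from both convergence theorems. No convergent extension with a fixed number of samples keeps the uniform $O(1/k)$ bound.

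Theorem 3 concerns the distance to the Pareto stationary set. It does not assert that different initial points lead to different Pareto points. Rules that keep memory, change with the iteration number, or grow faster than linearly in the samples are outside the scope of the lower bounds. The best uniform rate of a convergent extension, over all step sequences, remains to be determined.

## References

Åström, K. J. (1995). Oscillations in systems with relay feedback. In *Adaptive control, filtering, and signal processing* (pp. 1–25). Springer.

Benaïm, M., Hofbauer, J., & Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization, 44*, 328–348.

Chen, L. (2026). Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174.

Chen, L., Fernando, H., Ying, Y., & Chen, T. (2023). Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. arXiv:2305.20057.

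Désidéri, J.-A. (2012). Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique, 350*, 313–318.

Fernando, H., Shen, H., Liu, M., Chaudhury, S., Murugesan, K., & Chen, T. (2023). Mitigating gradient bias in multi-objective learning: A provably convergent stochastic approach. *ICLR*. arXiv:2210.12624.

Fliege, J., & Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research, 51*, 479–494.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics, 17*, 34–43.

Harsanyi, J. C. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy, 63*, 309–321.

Liu, S., & Vicente, L. N. (2021). The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Annals of Operations Research*. arXiv:1907.04472.

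Mercier, Q., Poirion, F., & Désidéri, J.-A. (2018). A stochastic multiple gradient descent algorithm. *European Journal of Operational Research*. doi:10.1016/j.ejor.2018.05.064.

Nocedal, J., & Wright, S. J. (2006). *Numerical optimization* (2nd ed.). Springer.

Reddi, S. J., Kale, S., & Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR*.

Robbins, H., & Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics, 22*, 400–407.

Xiao, P., Ban, H., & Ji, K. (2023). Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. *NeurIPS*. arXiv:2305.18409.

Zhou, S., Zhang, W., Jiang, J., Zhong, W., Gu, J., & Zhu, W. (2022). On the convergence of stochastic multi-objective gradient manipulation and beyond. *NeurIPS*.
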